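# Counting Predictive States Gives the Minimax Rate for Learning Infinite Memory Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the conditional distribution of the future of a stationary process can be estimated from one trajectory of length $n$. No uniform rate exists without structure, and Wieck-Sosa and Shalizi (2026) proposed a small space of predictive states as that structure. We prove that it suffices by itself, and we determine the rate. On a fixed finite alphabet, suppose that $N$ laws approximate the conditional distribution of the next $T$ symbols to mean squared Hellinger error $1/T$. Then one universal estimator has Kullback–Leibler risk of order $1/T+N/n$, up to logarithms. No mixing, contraction, identifiability or smoothness is assumed. For every growth rate of $N$ with $T$, this is minimax optimal up to logarithms. In particular, predictive states of Hellinger dimension $p$ give the rate $n^{-2/(2+p)}$. For observations in $[0,1]^d$, a $p$-dimensional state, smoothness $\beta$ and a memory exponent $\gamma$, the minimax exponent is $2\beta/(2\beta+(1+2\gamma)(p+d))$. The key step turns any quantizer of the predictive states into one with nearly the same error and only nearly linearly many transitions.

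## 1 Introduction

Suppose that we observe $X_1,\dots,X_n$ from a stationary process $X_t$, $t\in\mathbb Z$, and write $\mathcal F_t=\sigma(X_{-\infty:t})$. The target of forecasting and generative modeling is
$$\Pi_{t,L}=\mathcal L(X_{t+1:t+L}\mid\mathcal F_t)\tag{1}$$
at time $t=n$. The law $\Pi_{t,\infty}$ of the entire future is the *predictive state*.

Over all stationary processes, (1) cannot be estimated at any uniform rate (Ryabko, 1988). Wieck-Sosa and Shalizi (2026) propose that a low-dimensional predictive state space can play the role that sparsity or additivity plays in regression. This raises two questions. Is a small set of predictive states enough on its own? If so, what is the optimal rate?

We answer both. Up to logarithms, a stationary process is no harder to learn than a Markov chain with as many contexts as the process has distinguishable predictive states.

### 1.1 Related Work

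#### 1.1.1 Predictive States

**Computational Mechanics.** Predictive states were developed by Knight (1975), Crutchfield and Young (1989), and Shalizi and Crutchfield (2001), among others. Shalizi and Shalizi (2004) reconstruct finitely many states from data, and Loomis and Crutchfield (2021) study convergence more generally.

**Compressing a Known Process.** Still and Crutchfield (2007) study lossy compression of predictive states. Marzen and Crutchfield (2017) and Jurgens and Crutchfield (2021) relate its cost to fractal dimensions. Feng and Meng (2026) and Park and Tu (2026) quantify the cost of limited memory or context. These works treat the law as known, whereas we must learn it.

#### 1.1.2 Comparisons

**Neural Estimators.** The closest work is Wieck-Sosa and Shalizi (2026). Their rate requires exponential mixing, analytic identifiability, a smooth invertible recursion and densities bounded below. For $p\ge1$, their bound on the squared $L^2$ error is never better than $n^{-5/38}$, and they give no lower bound. Our smoothness condition in Section 3 is phrased differently from theirs, and we do not claim that the classes are nested.

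**Prediction from Compression.** Han, Jana and Wu (2023) and Han, Jiang and Wu (2024) find minimax risks without mixing for Markov chains, hidden Markov models and renewal processes. We use the same reduction from prediction to coding, which goes back to Yang and Barron (1999). On a fixed alphabet, a hidden Markov model with $N$ states costs about $N^2/n$. Paying this price for $N$ quantized states would give only the exponent $1/(1+p)$. The optimal exponent $2/(2+p)$ requires a cost linear in $N$.

**Borrowed Tools.** Square roots of process laws are represented as matrix products by Yang et al. (2018) and truncated by Yang et al. (2024). Our projection argument adapts the truncation bounds of Verstraete and Cirac (2006) and Oseledets (2011). Lemma 3 is a known distance oracle construction, combining ideas of Cohen (1997) and Thorup and Zwick (2005). Mixing over segmentations follows Willems (1996).

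#### 1.1.3 Purpose of Our Work

Our aim is to determine what is statistically possible. The estimator is explicit, but it is not computationally efficient. Under the noisy parity assumption, even finite probabilistic automata cannot be learned efficiently (Kearns et al., 1994).

### 1.2 Our Contributions

1. Theorem 1 bounds the risk of one estimator by a covering number of the predictive states. On a finite alphabet, it applies to every stationary process.
2. Theorem 2 shows that the bound is minimax optimal, up to logarithms, for every growth rate of that covering number.
3. Theorem 3 gives the minimax exponent for finite-dimensional states and continuous observations, including the exact effect of long memory.

**Paper Outline.** Section 2 contains the main results and the estimator. Section 3 treats finite-dimensional states, and Section 4 concludes. Appendix A collects preliminaries, and Appendices B and C contain the proofs.

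## 2 Methods and Main Ideas

### 2.1 Probabilistic Sequence Model

The observation space $\mathcal X$ is either a finite set with at least two elements or $[0,1]^d$. Let $\mu$ be the uniform probability measure on $\mathcal X$. A *grid* is the partition into singletons in the first case, and any partition into $k^d$ congruent cubes in the second. We write $a(x)$ for the cell containing $x$.

Throughout, the law $P$ is stationary, and $X_{t+1}$ has a jointly measurable conditional $\mu$-density $f(\cdot\mid X_{-\infty:t})\le B$. On a finite alphabet, this holds automatically with $B=|\mathcal X|$. We take $n\ge\max(B,3)$.

Let $p_{t,L}$ be the density of $\Pi_{t,L}$ and let $\psi_{t,L}=\sqrt{p_{t,L}}$. The Hellinger distance $H$ is the $L^2$ distance between square roots of densities. The risk of an estimator based on $X_{1:n}$ is
$$R_{n,L}(\hat\Pi,P)=\mathbb E\,\mathrm{KL}(\Pi_{n,L}\,\|\,\hat\Pi_{n,L}).$$
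The benchmark thus knows both $P$ and the infinite past. In Section 2 and Appendix B, $c$ and $C$ denote absolute positive constants.

### 2.2 Counting Predictive States

**Definition 1.** A *codebook for horizon $T$* consists of a grid with $K$ cells and densities $c_1,\dots,c_N$ on $\mathcal X^T$ that depend on $x_1$ only through $a(x_1)$. Its size is $NK$. The *predictive covering number* $V_P(T)$ is the smallest size of a codebook with
$$\mathbb E\min_j H^2(\Pi_{0,T},c_j)\le 1/T.\tag{2}$$

On a finite alphabet, $V_P(T)$ is $|\mathcal X|$ times the number of laws needed in (2). The definition concerns the state at a single time. It does not require that the nearest codeword can be updated recursively.

**Theorem 1.** *The estimator of Algorithm 1 satisfies, for every such $P$ and every $L\le n$,*
$$R_{n,L}(\hat\Pi,P)\le CL(\log n)^4\,\inf_{T\in\mathbb N}\Big\{\frac1T+\frac{V_P(T)}n\Big\}.$$

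Let $K_0=|\mathcal X|$ on a finite alphabet and $K_0=2^d$ on the cube.

**Theorem 2.** *Let $B\ge2$, and let $\nu$ be any nondecreasing function with $\nu(1)\ge K_0$. Put $\epsilon_n=\min\{1,\inf_T(1/T+\nu(T)/n)\}$. Then*
$$\frac{c\,\epsilon_n}{(\log n)^2}\le\inf_{\hat\Pi}\ \sup_{P:\,V_P\le\nu}R_{n,1}(\hat\Pi,P)\le C\epsilon_n(\log n)^4.$$

The minimax risk is therefore about $1/T$, where $T\nu(T)\approx n$.

**Corollary 1.** *Fix a finite alphabet, $p>0$ and $b\ge1$. Consider all stationary processes for which $\Pi_{0,\infty}$ lies almost surely in a set covered by $b\,\varepsilon^{-p}$ Hellinger balls of radius $\varepsilon$, for every $\varepsilon\in(0,1]$. Their minimax one-step risk is $n^{-2/(2+p)}$, up to logarithmic factors.*

For example, in a hidden Markov model on any hidden space, $\Pi_{0,\infty}$ is the image of the filter under a fixed kernel. The upper bound then holds whenever the filters have Hellinger dimension $p$ in this sense, whether or not the filter is stable.

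### 2.3 Algorithms

The estimator averages over sparse linear recurrent networks with squared outputs. Let $\Gamma=n^{-4}\mathbb Z\cap[-1,1]$. A *local basis* $(\chi_b)$ is obtained by choosing a grid and a degree, and taking on each cell a fixed $L^2(\mu)$-orthonormal basis of the polynomials up to that degree. On a finite alphabet, the degree is zero.

A *network* $\theta$ of size $D\le n$ consists of:

- a local basis with at most $D$ elements;
- matrices $M_b\in\Gamma^{D\times D}$ with at most $D$ nonzero entries in total;
- a vector $v\in\Gamma^D$ and an integer $1\le m\le D$.

The set $\Theta_D$ of such networks has at most $n^{CD}$ elements. Put $M(x)=\sum_b\chi_b(x)M_b$. For each $\omega\in\Gamma^D$ with at most $m$ nonzero entries and each length $\ell$, define
$$g_{\theta,\omega}(x_{1:\ell})=\omega^\top M(x_1)\cdots M(x_\ell)v,\qquad q_{\theta,\omega}=g_{\theta,\omega}^2\big/\|g_{\theta,\omega}\|^2_{L^2(\mu^\ell)},$$
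with $q_{\theta,\omega}=1$ if the norm vanishes. There are at most $n^{Cm}$ choices of $\omega$.

**Algorithm 1** (Learning the conditional distribution of the future).

1. For each network, let $q_\theta=\frac12+\frac12\,\mathrm{average}_\omega\, q_{\theta,\omega}$.
2. Form a random partition $\mathcal I$ of $\{1,\dots,2n\}$ into intervals by cutting each gap independently with probability $1/n$. Let $Q_\theta(x_{1:2n})=\mathbb E_{\mathcal I}\prod_{I\in\mathcal I}q_\theta(x_I)$.
3. Let $Q$ be the mixture that gives weight $1/(2n|\Theta_D|)$ to $Q_\theta$ for each $\theta\in\Theta_D$, $D\le n$. Give the remaining weight to the constant density $1$.
4. Output $\hat\Pi_{n,L}=\frac1n\sum_{t=1}^nQ(x_{t+1:t+L}\in\cdot\mid x_{1:t}=X_{n-t+1:n})$.

### 2.4 From Few States to Few Transitions

**Definition 2.** A *$(T,\delta)$-summary* of $P$, of order $m$ with $E$ transitions, consists of:

- a local basis with at most $E$ cells and at most $m$ functions per cell;
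- a finite-valued label $G_t=G(X_{-\infty:t})$;
- bounded features $\phi_t=\phi(X_{-\infty:t})\in\mathbb R^m$ with first coordinate $1$.

We require two properties.

(a) The triple $(G_0,a(X_1),G_1)$ takes at most $E$ values with positive probability.

(b) For each $\ell\le T$, there are $w_{g,i}\in\mathrm{span}(\chi_b)\otimes L^2(\mu^{\ell-1})$ with $\mathbb E\|\psi_{0,\ell}-\sum_i\phi_{0,i}w_{G_0,i}\|^2\le\delta$.

**Proposition 1.** *If $P$ has such a summary, then Algorithm 1 satisfies, for $L\le n$,*
$$R_{n,L}\le CLm^3\log n\,\Big(\frac1T+\delta\log n+\frac En\Big).$$

No contraction is needed because the errors made at different times add in squares when measured on square roots of densities.

Labeling by the nearest codeword may produce $N^2K$ transitions. The next lemma reduces this to nearly $NK$, by using a more distant label whenever the state lands far from where it was expected.

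**Lemma 1.** *Let $Z_t=Z(X_{-\infty:t})$ take values in a separable metric space with metric $\rho$, and let $J_t=J(X_{-\infty:t})\in[N]$. Fix a grid with $K$ cells, and points $z_j$ and $y(j,a)$ for each $j\in[N]$ and each cell $a$. Put $\Delta=\log_2(N(N+1))$. There is a label $G_t=G(X_{-\infty:t})\in[N]$ such that $(G_0,a(X_1),G_1)$ takes at most $NK\Delta^2$ values and*
$$\rho(Z_1,z_{G_1})\le5\Delta\big[\rho(Z_1,z_{J_1})+\rho\big(Z_1,y(J_0,a(X_1))\big)\big].$$

For Theorem 1, the forecast $y(j,a)$ comes from applying Bayes' rule to the codeword.

## 3 Rates for Finite-Dimensional Predictive States

Let $\mathcal X=[0,1]^d$. We now use the model of Wieck-Sosa and Shalizi (2026):
$$X_{t+1}\mid\mathcal F_t\sim f(\cdot\mid S_t),\qquad S_t=\tau(S_{t-1},X_t)=R(X_{-\infty:t})\in\mathcal S\subset\mathbb R^r.\tag{3}$$
Let $p_L(\cdot\mid s)$ be the density of $L$ observations generated from state $s$. Define
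$$F_L(s,x)=\sqrt{p_L(x,\cdot\mid s)}\in L^2(\mu^{L-1}).$$

**Assumption 1.** For given $p,\beta>0$ and $\gamma\ge0$:

1. We have $f\le B$ and $\mathcal S\subset[-B,B]^r$. For each $h\in(0,1]$, the set $\mathcal S$ is covered by $Bh^{-p}$ sets of diameter $h$.
2. For each $L$ and $y_0\in\mathcal S\times\mathcal X$, some polynomial $\pi$ of degree less than $\beta$, with coefficients in $L^2(\mu^{L-1})$, satisfies $\|F_L(y)-\pi(y)\|\le BL^\gamma|y-y_0|^\beta$ on $\mathcal S\times\mathcal X$.
3. If $\beta>1$, then $\mathbb E\sup_{|y-(S_0,X_1)|\le h}|\tau(y)-S_1|^{2\beta}\le Bh^{2\beta}$ for all $h>0$.

The *memory exponent* $\gamma$ measures how quickly nearby states become distinguishable as the horizon grows. Part 3 holds, for large enough $B$, whenever $\tau$ is Lipschitz. It is absent when $\beta\le1$.

**Theorem 3.** *Let*
$$\alpha=\frac{2\beta}{2\beta+(1+2\gamma)(p+d)}.$$
*Under Assumption 1, Algorithm 1 satisfies $R_{n,L}\le CLn^{-\alpha}(\log n)^{2+2\max(\beta,1)}$ for $L\le n$.*

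*Conversely, suppose that $p\le r$ is an integer and that $B$ is sufficiently large in terms of $p,d,\beta,\gamma$. Then every estimator has $R_{n,1}\ge cn^{-\alpha}$ for some process satisfying Assumption 1. The constants depend only on $p,d,r,\beta,\gamma,B$.*

The estimator uses none of $p,r,\beta,\gamma,B$. For $\gamma=0$, the exponent is the classical one for conditional density estimation with an *observed* $p$-dimensional covariate. After truncating the one-step density estimate at $B$, its mean squared $L^2$ error is at most $4BR_{n,1}$.

**Proposition 2.** *Suppose that part 1 of Assumption 1 holds. In each case below, parts 2 and 3 hold after enlarging $B$.*

*(i) The maps $\sqrt f$ and $\tau$ are Lipschitz. For every input sequence, the $t$-step update is $a_t$-Lipschitz in the initial state, with $\sum_{0\le t<L}a_t^2=O(L^{2\gamma})$. Here $\beta=1$.*

*(ii) The set $\mathcal S$ is compact and convex, $\tau$ and $\log f$ are $C^\beta$ near $\mathcal S\times\mathcal X$ with $\beta\in\mathbb N$, and $\sup\|\partial_s\tau\|<1$. Here $\gamma=0$.*

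Case (i) with $\gamma=1/2$ covers nonexpansive updates, including rotations that never forget their initial state. It gives the upper rate $n^{-1/(1+p+d)}$, up to logarithms.

**Remark 1.** The horizon in Definition 1 cannot be shortened to $T^a$ with $a<1$. Under Assumption 1 with $\beta=1$, codebooks for that horizon and accuracy $1/T$ have size $O(T^{(1+2a\gamma)(p+d)/2})$. The analogue of Theorem 1 would then contradict the lower bound in Theorem 3 whenever $\gamma>0$.

At a fixed horizon, dimension gives no guarantee at all. The next model satisfies the identifiability and analyticity conditions (Assumption 1) of Wieck-Sosa and Shalizi (2026) with $p=1$.

**Proposition 3.** *Let $\mathcal X=[0,1]$, let $\mathcal S\subset\mathbb C$ be the unit circle, and take $\tau(s,x)=s^2$ and $f(x\mid e^{2\pi i\vartheta})=1+\frac12\cos2\pi(x-\vartheta)$. The minimax one-step risk over stationary solutions of (3) is bounded away from zero, uniformly in $n$.*

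## 4 Conclusion and Future Work

A small set of predictive states is sufficient for learning a stationary process, provided that the states are compared over a horizon reciprocal to the target risk. Their number then acts as the number of parameters.

Three questions remain. First, the logarithmic gaps are open. Second, our optimality statements concern the stated classes. Subclasses with more structure, such as finite hidden Markov models, admit faster rates, and one would like a single invariant that also captures these. Third, it would be useful to identify conditions under which the rates can be attained in polynomial time.

## A Preliminaries

Hellinger distance does not increase under marginalization. We also use the standard inequalities (Tsybakov, 2009, Section 2.4)
$$\mathrm{KL}(P\|Q)\ge H^2(P,Q),\qquad\int\min(dP,dQ)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{4}$$
The first inequality and the triangle inequality give, for every $Q$,
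$$\mathrm{KL}(P\|Q)+\mathrm{KL}(P'\|Q)\ge\tfrac12H^2(P,P').\tag{5}$$

**Lemma 2.** *Let $\psi\ge0$ be a unit vector in $L^2$ of a probability measure. For $g\in L^2$, let $\bar g=|g|/\|g\|$, with $\bar g=1$ if $g=0$. Then $\|\psi-\bar g\|\le2\|\psi-\lambda g\|$ for every $\lambda>0$.*

*Proof.* The case $g=0$ is immediate. Otherwise, rescale so that $\lambda=1$. Both $\|\psi-|g|\|$ and $\||g|-\bar g\|=|\|g\|-1|$ are at most $\|\psi-g\|$. ∎

**Lemma 3.** *Let $z_1,\dots,z_N$ lie in a metric space, and let $\Delta=\log_2(N(N+1))$. There are lists $\Lambda(i)\subset[N]$ of size at most $\Delta$, and indices $\eta(i,j)\in\Lambda(i)\cap\Lambda(j)$, such that $\rho(z_j,z_{\eta(i,j)})\le2\Delta\rho(z_i,z_j)$.*

*Proof.* For each $i$, order $[N]$ by increasing distance from $z_i$, putting $i$ first and breaking other ties arbitrarily. Assign ranks to the indices by one uniform random permutation. Let $\Lambda(i)$ contain the indices whose rank is smaller than that of all their predecessors in the $i$th order.

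These record events are independent, with probabilities $1,1/2,\dots,1/N$. Hence $\mathbb E2^{|\Lambda(i)|}=N+1$. Fix a permutation with $\sum_i2^{|\Lambda(i)|}\le N(N+1)$, so that every list has size at most $\Delta$.

Given $i,j$, start at $w=i$. If $w$ lies in $\Lambda(i)$ but not in $\Lambda(j)$, replace it by its predecessor of smallest rank in the $j$th order. The new index lies in $\Lambda(j)$, has smaller rank, and is no farther from $z_j$. Proceed symmetrically if $w$ lies only in $\Lambda(j)$.

The visited indices are distinct members of $\Lambda(i)\cup\Lambda(j)$. The procedure therefore reaches the intersection after visiting at most $2\Delta$ indices. The quantity $\max\{\rho(z_i,z_w),\rho(z_j,z_w)\}$ starts at $\rho(z_i,z_j)$ and grows by at most that amount per move. ∎

## B Proofs of Main Results

### B.1 Proof of Proposition 1

There are four steps.

**Step 1.** We reduce prediction to coding. Let $\kappa_u=\mathbb E\,\mathrm{KL}(\Pi_{u,1}\|Q(x_{u+1}\in\cdot\mid X_{1:u}))\ge0$. By convexity, stationarity and the chain rule,
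$$R_{n,L}\le\frac1n\sum_{t=1}^n\sum_{u=t}^{t+L-1}\kappa_u\le\frac Ln\sum_{u=0}^{2n-1}\kappa_u=\frac Ln\,\mathbb E\log\frac{p_{0,2n}(X_{1:2n})}{Q(X_{1:2n})}.\tag{6}$$
Since $Q\ge1/2$ and $B\le n$, we always have
$$R_{n,L}\le3L\log n.\tag{7}$$
We may take $E$ to be an integer. By (7), we may assume that $D=Em^3\le n$. We may also assume $T\le n$, since replacing a larger $T$ by $n$ adds only $1/n\le E/n$ to the bracket.

**Step 2.** We construct a sparse network. Write $\mathbf x$ for a past and $P_-$ for the law of $X_{-\infty:0}$. Define $U_t:L^2(P_-)\to L^2(P_-\otimes\mu^t)$ by
$$(U_tu)(\mathbf x,x_{1:t})=u(\mathbf xx_{1:t})\prod_{j=1}^t\sqrt{f(x_j\mid\mathbf xx_{1:j-1})}.$$
By stationarity, $U_t$ is an isometry. Also $U_{t+t'}=(U_t\otimes I)U_{t'}$ and $U_t1=\psi_{0,t}$.

Let $u_1,\dots,u_{D'}$ be an orthonormal basis of the span of the functions $\phi_i1\{G=g\}$ in $L^2(P_-)$. Choose it so that each element is supported on one set $\{G=g\}$. Each label carries at most $m$ elements, so $D'\le Em$. The constant function belongs to the span, so $1=\sum_jv_ju_j$ with $|v|=1$. Set
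$$M_b(i,j)=\langle u_i\otimes\chi_b,\,U_1u_j\rangle.$$
This vanishes unless the label of $u_i$, the cell of $\chi_b$ and the label of $u_j$ form a triple of positive probability. By property (a), at most $D$ entries are nonzero.

Fix $\ell\le T$ and let $\Psi=U_\ell1$. For $1\le t\le\ell$, let $A_t$ be the orthogonal projection of $L^2(P_-\otimes\mu^\ell)$ onto
$$\mathrm{span}\{U_{t-1}u_i\otimes\chi_b\}_{i,b}\otimes L^2(\mu^{\ell-t}).$$
Since $\Psi=(U_{t-1}\otimes I)\psi_{0,\ell-t+1}$, property (b) gives $\|\Psi-A_t\Psi\|^2\le\delta$.

Put $\Psi_{\ell+1}=\Psi$ and $\Psi_t=A_t\Psi_{t+1}$. The decomposition
$$\Psi-\Psi_t=(I-A_t)\Psi+A_t(\Psi-\Psi_{t+1})$$
is orthogonal. Hence $\|\Psi-\Psi_t\|^2\le\delta+\|\Psi-\Psi_{t+1}\|^2$, and $\|\Psi-\Psi_1\|^2\le\ell\delta$.

For $w\in L^2(\mu^{\ell-t})$, the identity $U_t=(U_{t-1}\otimes I)U_1$ gives
$$A_t(U_tu_j\otimes w)=\sum_{i,b}M_b(i,j)\,U_{t-1}u_i\otimes\chi_b\otimes w.$$
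Starting from $\Psi=\sum_jv_jU_\ell u_j$ and iterating, we obtain
$$\Psi_1(\mathbf x,x_{1:\ell})=u(\mathbf x)^\top M(x_1)\cdots M(x_\ell)v,\qquad u=(u_i)_i.$$
The matrices do not depend on $\ell$.

**Step 3.** We round the network. By Bessel's inequality, the map $z\mapsto M(\cdot)z$ from $\mathbb R^{D'}$ to $\mathbb R^{D'}\otimes L^2(\mu)$ has norm at most one. The vector $u(\mathbf x)$ is almost surely nonzero and has at most $m$ nonzero entries.

Round the entries of $M_b$, $v$ and $u(\mathbf x)/|u(\mathbf x)|$ toward zero into $\Gamma$, and pad with zeros. This gives $\theta\in\Theta_D$ and an admissible vector $\omega(\mathbf x)$. Each of the $\ell+2$ factors changes by at most $n^{-3}$ in norm. Therefore
$$\big\|\Psi_1(\mathbf x,\cdot)-|u(\mathbf x)|\,g_{\theta,\omega(\mathbf x)}\big\|\le|u(\mathbf x)|\big((1+n^{-3})^{\ell+2}-1\big)\le C|u(\mathbf x)|n^{-2}.$$
Now $\mathbb E|u|^2=D'\le n$. Writing $\omega_t=\omega(X_{-\infty:t})$, Lemma 2 and stationarity give
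$$\mathbb EH^2(\Pi_{t,\ell},q_{\theta,\omega_t})\le C\ell(\delta+n^{-2}),\qquad\ell\le T.\tag{8}$$

**Step 4.** We convert (8) into a code length. Divide $\{1,\dots,2n\}$ into at most $3n/T$ intervals of length at most $T$. Bisect each repeatedly down to singletons. This deterministic family of intervals has total length at most $Cn\log n$.

Call a member $I=(t,t+\ell]$ *bad* if $q_{\theta,\omega_t}(X_I)<p_{t,\ell}(X_I)/4$. On the set $\{q<p/4\}$, we have $p\le4(\sqrt p-\sqrt q)^2$. Thus (8) bounds the expected number of bad intervals by $Cn(\delta+n^{-2})\log n$.

Starting from the top, bisect each bad interval until every piece is good or a singleton. The resulting partition $\mathcal I$ satisfies
$$\mathbb E|\mathcal I|\le3n/T+Cn(\delta+n^{-2})\log n.$$
On every piece, $p_{t,\ell}(X_I)/q_\theta(X_I)\le n^{Cm}$. For a good piece, this follows from the number of choices of $\omega$. For a singleton, it follows from $q_\theta\ge1/2$ and $f\le n$.

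The numerators multiply to $p_{0,2n}(X_{1:2n})$. The partition has prior probability at least $cn^{-|\mathcal I|}$, and $\theta$ has weight at least $n^{-CD}$. Keeping this one term of the mixture $Q$ gives the pathwise bound
$$\log\frac{p_{0,2n}(X_{1:2n})}{Q(X_{1:2n})}\le C(D+m|\mathcal I|)\log n.$$
Take expectations and apply (6). ∎

### B.2 Proof of Lemma 1

Let $k(j,a)$ index a point among $z_1,\dots,z_N$ nearest to $y(j,a)$. Using Lemma 3, define
$$G_t=\eta\big(k(J_{t-1},a(X_t)),\,J_t\big).$$
Then $G_0\in\Lambda(J_0)$ and $G_1\in\Lambda(k(J_0,a(X_1)))$. Each of the $NK$ values of $(J_0,a(X_1))$ therefore allows at most $\Delta^2$ triples.

Write $y=y(J_0,a(X_1))$ and $k=k(J_0,a(X_1))$. The choice of $k$ gives $\rho(z_k,z_{J_1})\le2\rho(y,z_{J_1})$. Hence
$$\rho(Z_1,z_{G_1})\le\rho(Z_1,z_{J_1})+4\Delta\rho(y,z_{J_1}).$$
The triangle inequality and $\Delta\ge1$ finish the proof. ∎

### B.3 Proof of Theorem 1

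By (7), it suffices to consider $T\ge2$ and a codebook satisfying (2) with $NK\le n$. Let $J_t$ index the codeword nearest to $\Pi_{t,T}$.

We apply Lemma 1 to densities on $\mathcal X^{T-1}$ under $H$. Take $Z_t=\Pi_{t,T-1}$, and let $z_j$ be the marginal of $c_j$ on its first $T-1$ coordinates. Let $y(j,a)$ be the conditional law of $x_{2:T}$ under $c_j$ given $x_1\in a$, taken to be uniform if that cell has zero mass. By (2),
$$\mathbb EH^2(Z_1,z_{J_1})\le1/T.$$

When $X_1=x$, we have $\psi_{0,T}(x,\cdot)=\sqrt{f(x\mid X_{-\infty:0})}\,\psi_{1,T-1}$. Lemma 2 then yields
$$f(x\mid X_{-\infty:0})\,H^2\big(Z_1,y(J_0,a(x))\big)\le4\big\|\psi_{0,T}(x,\cdot)-\sqrt{c_{J_0}(x,\cdot)}\big\|^2.$$
Integrating over $x$ and the past gives
$$\mathbb EH^2\big(Z_1,y(J_0,a(X_1))\big)\le4/T.$$

Lemma 1 now provides a label with at most $NK\Delta^2$ transitions and $\mathbb EH^2(Z_0,z_{G_0})\le225\Delta^2/T$. Use the local basis of degree zero and the single feature $\phi=1$. For $\ell\le T-1$, let $w_{g,1}$ be the square root of the first-$\ell$ marginal of $z_g$. It depends on $x_1$ only through its cell.

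This is a $(T-1,225\Delta^2/T)$-summary of order one. Since $\Delta\le C\log n$, Proposition 1 gives the result. ∎

### B.4 Proof of Theorem 2

The upper bound follows from Theorem 1 and (7). For the lower bound, we apply Assouad's method to Markov chains.

**Step 1.** We construct the chains. Let $T$ be the least positive integer with $T\nu(T)\ge n$. Then $\epsilon_n\le4/T$. This is clear if $T=1$, and otherwise follows by evaluating at $T-1$.

Let $k\ge0$ be maximal with $2^kK_0\le\nu(T)$ and $2^k\le n$. Put
$$A=\lfloor K_0/2\rfloor,\qquad\delta=\frac1{8(k+1)\sqrt T}.$$
Maximality gives $2^kA\ge n/(6T)$. Also $(1\pm\delta)^k\in[1/2,2]$.

Take the grid with $K_0$ cells and label $2A$ of them by $(a,e)\in[A]\times\{\pm1\}$. Let $W_t$ be the last $k$ signs. Given signs $\sigma=(\sigma_{w,a})$, let $P_\sigma$ be the stationary chain that selects cell $(a,e)$ with probability $(1+\delta\sigma_{W_t,a}e)/(2A)$ and draws uniformly within it. Its conditional density is at most $2$.

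There are at most $2^k$ predictive states. Any two have likelihood ratio in $[e^{-3k\delta},e^{3k\delta}]$ over the entire future, because their contexts agree after $k$ steps. Their Hellinger distance is thus at most $3k\delta\le T^{-1/2}$. One codeword suffices for horizons up to $T$, and $2^k$ suffice for all horizons. Hence $V_{P_\sigma}\le\nu$.

**Step 2.** We compare neighbors. Let $\sigma,\sigma'$ differ only at $(w,a)$. The first $k$ observations contribute at most $3k\delta$ to their divergence. Each later observation contributes at most $C\delta^2/(2^kA)$. The divergence between the laws of $X_{1:n-k}$ is therefore at most $C$.

Under both chains, every specified sequence of $k$ labeled cells has conditional probability at least $((1-\delta)/(2A))^k$. Together with (4), this shows that the laws of $X_{1:n}$ satisfy
$$\int_{\{W_n=w\}}\min(dP_\sigma,dP_{\sigma'})\ge c2^{-k}.$$

Bound the loss below by squared Hellinger distance, and split that distance over the $A$ pairs of cells. On $\{W_n=w\}$, the contributions of pair $a$ under $\sigma$ and $\sigma'$ sum to at least $\delta^2/(2A)$, whatever the estimate. Averaging over $\sigma$ and summing over the $2^kA$ indices gives risk at least $c\delta^2\ge c/(T\log^2n)$. ∎

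### B.5 Proof of Corollary 1

Marginalizing the centers gives $V_P(T)\le b|\mathcal X|T^{p/2}$, so Theorem 1 gives the upper bound. For the lower bound, use Section B.4 with $\nu(T)=|\mathcal X|T^{p/2}$. Those chains have at most $T^{p/2}$ predictive states, all within $T^{-1/2}$ of one another. They therefore belong to the stated class. ∎

## C Proofs of Additional Results

Constants may now depend on the model parameters.

### C.1 Proof of the Upper Bound in Theorem 3

Take $T=\lceil n^\alpha\rceil$ and $h=1/\lceil C_0T^{(1+2\gamma)/(2\beta)}\rceil$ for a large constant $C_0$. Then $h^{-(p+d)}/n\le C/T$. Let $s_1,\dots,s_N\in\mathcal S$ be an $h$-net with $N\le Bh^{-p}$, and let $J_t$ index the point nearest to $S_t$. Use the grid of side $h$, with cell centers $x_a$.

Suppose first that $\beta\le1$. The function $g_j(x,\cdot)=F_T(s_j,x_{a(x)})$ satisfies $\|\psi_{0,T}-g_{J_0}\|\le CT^\gamma h^\beta$. By Lemma 2, the normalized squares satisfy (2) when $C_0$ is large. Thus $V_P(T)\le Bh^{-(p+d)}$, and Theorem 1 applies.

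Now suppose that $\beta>1$. Apply Lemma 1 with $Z_t=S_t$, $z_j=s_j$ and $y(j,a)=\tau(s_j,x_a)$. Part 3 of Assumption 1 gives
$$\mathbb E|S_0-s_{G_0}|^{2\beta}\le C(h\log n)^{2\beta}.$$
For $\ell\le T$, let $\pi_{g,a}$ be the polynomial for $F_\ell$ at $(s_g,x_a)$. Part 2 gives
$$\mathbb E\int\|F_\ell(S_0,x)-\pi_{G_0,a(x)}(S_0,x)\|^2\,d\mu(x)\le CT^{2\gamma}(h\log n)^{2\beta}\le C(\log n)^{2\beta}/T.$$
Take as features the monomials in $S_t$ of degree less than $\beta$, and use the local basis of the same degree. We obtain a summary of bounded order, with $\delta\le C(\log n)^{2\beta}/T$ and $E\le Ch^{-(p+d)}\log^2n$. Proposition 1 completes the proof. ∎

### C.2 Proof of the Lower Bound in Theorem 3

We build a process that occasionally stores an unknown function of its recent past and reveals it after a long delay.

**Step 1.** We define the process. For a large $T$, put
$$h=T^{-(1+2\gamma)/(2\beta)},\qquad k=\lceil2\gamma\rceil+1,\qquad\lambda_i=T^{-\min(\gamma,i/2)/\beta}\quad(1\le i\le k).$$
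Split $[0,1]^d$ into four slabs along the first coordinate, labeled $o,*,+,-$. Fix densities $g_o,g_*,g_+,g_-$ whose square roots are smooth and compactly supported inside the respective slabs. Call an observation outside slab $o$ a *marker*.

Let $\bar g_o$ be the first marginal of $g_o$. Fix a cube in $(0,1)^{p+d}$ on which the density
$$\prod_{j=1}^p\bar g_o(u_j)\,g_*(x)\tag{9}$$
is bounded below. Pack at least $ch^{-(p+d)}$ disjoint cubes of side $h$ into it. On the $j$th, place a rescaled copy $\zeta_j$ of a fixed smooth bump with values in $[0,1/2]$, equal to $1/2$ on the concentric cube of side $h/2$. For signs $\sigma_j$, put $\zeta_\sigma=\sum_j\sigma_j\zeta_j$.

The *idle* states are $u\in[0,1]^p\subset\mathbb R^r$. The *loaded* states are pairs $(i,z)$ with stage $1\le i\le k$ and load $|z|\le1/2$, placed at $(3i+\lambda_iz,0,\dots,0)$. In state $(1,z)$, the next observation has density
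$$(1-1/T)g_o+\frac{(1+z)g_++(1-z)g_-}{2T}.$$
In every other state, it has density $(1-1/T)g_o+g_*/T$. The updates are as follows.

- An observation $x$ in slab $o$ sends an idle state $u$ to $(x^{(1)},u_1,\dots,u_{p-1})$, where $x^{(1)}$ is its first coordinate. It leaves loaded states unchanged.
- A marker $x$ sends an idle state $u$ to $(k,\zeta_\sigma(u,x))$. We call $(u,x)$ the *key* of this cycle.
- A marker sends $(i,z)$ to $(i-1,z)$ for $i\ge2$, and sends $(1,z)$ to the idle state $0$.

Markers occur independently with probability $1/T$, and the process regenerates after every $k+1$ markers. Take its stationary version. Regenerations are visible as observations in slabs $\pm$, so $S_t$ is a function of the past.

**Step 2.** We check parts 1 and 3 of Assumption 1. Part 1 is immediate.

On each component of $\mathcal S$, the map $\tau$ is $C$-Lipschitz over slab $o$. Over each other slab, it is $CT^{1/(2\beta)}$-Lipschitz, because
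$$\lambda_k/h=T^{1/(2\beta)},\qquad\lambda_{i-1}/\lambda_i\le T^{1/(2\beta)}.$$
The components are separated, and observations stay a fixed distance from slab boundaries. Since markers have probability $1/T$, part 3 follows for small radii. For larger radii, it follows from boundedness of $\mathcal S$.

**Step 3.** We check part 2. Fix a component of $\mathcal S$. For $s$ in this component,
$$F_L(s,x)(x_{2:L})=\sum_{\kappa\in\{o,*,+,-\}}A_\kappa(x_{2:L})\,\sqrt{g_\kappa(x)}\,\sqrt{1+\xi z}.$$
Here $\xi\in\{0,\pm1\}$ is the sign of the first observation in slabs $\pm$, or zero if there is none, and $z$ is the load at that time. The quantities $A_\kappa$ and $\xi$ depend only on $\kappa$ and $x_{2:L}$, because that observation resets the state. The function $\sum_\kappa g_\kappa A_\kappa^2$ is the density obtained by making that first sign fair. Probabilities in this step refer to this density.

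Let $\mathcal B$ be the set of $(\kappa,x_{2:L})$ for which $\xi z$ depends on $(s,x)$. On the $i$th loaded component, put $\lambda=\lambda_i$. There $\mathcal B$ requires $i$ markers, so its probability is at most
$$\min(1,L/T)^i\le L^{2\gamma}\lambda^{2\beta}.$$
On the idle component, put $\lambda=h$. There $\mathcal B$ requires a marker within $p+1$ steps and then $k$ more. Its probability is at most
$$\frac{p+1}T\min(1,L/T)^k\le(p+1)L^{2\gamma}\lambda^{2\beta}.$$

For fixed $(\kappa,x_{2:L})\in\mathcal B$, the function $y=(s,x)\mapsto\sqrt{g_\kappa(x)}\sqrt{1+\xi z}$ has $j$th derivatives bounded by $C_j\lambda^{-j}$. Its Taylor polynomial of degree $q=\lceil\beta\rceil-1$ at $y_0$ has coefficients bounded by $C\lambda^{-\beta}$. The remainder is at most
$$C\min\big\{(|y-y_0|/\lambda)^q,(|y-y_0|/\lambda)^{q+1}\big\}\le C\lambda^{-\beta}|y-y_0|^\beta.$$
Outside $\mathcal B$, the same bounds hold with $\lambda=1$. Squaring and integrating against $A_\kappa^2$ proves part 2 when $y$ and $y_0$ lie over the same component.

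The resulting polynomial has coefficients of norm at most $CL^\gamma$. For $y$ over another component, we have $1\le|y-y_0|\le C$ and $\|F_L(y)\|\le C$. Part 2 therefore holds there too.

**Step 4.** We bound the Bayes risk for independent fair signs $\sigma_j$. Let $\mathcal K$ be the past $X_{-\infty:n}$ with every observation in slabs $\pm$ replaced by a blank. It is independent of $\sigma$. Let $\mathcal E$ be the $\mathcal K$-measurable event on which:

- the state at time $n$ is in stage 1;
- the current key lies in the central part of some cube $j$;
- no cycle ending during $1,\dots,n$ has its key in cube $j$.

On $\mathcal E$, the sign $\sigma_j$ remains fair given $\mathcal K$ and $X_{1:n}$. The load is then $\pm1/2$ with equal probabilities. The two one-step laws have squared Hellinger distance at least $c/T$. By (5), the Bayes risk is at least $c\,\mathbb P(\mathcal E)/T$.

The stage at time $n$ is independent of the marker times and equals 1 with probability $1/(k+1)$. The preceding idle period contains at least $p$ observations in slab $o$ with probability $(1-1/T)^p\ge2^{-p}$. In that case, the key has density (9). The first two conditions thus hold with probability at least $c$.

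Given the marker times and stages, the keys are independent. Each either has density (9) or has $u_p=0$, so it falls in a given cube with probability at most $Ch^{p+d}$. The expected number of cycles ending during $1,\dots,n$ is at most $n/T$. Hence
$$\mathbb P(\mathcal E)\ge c-Cnh^{p+d}/T=c-CnT^{-1/\alpha}.$$
Taking $T$ to be a large constant times $n^\alpha$ proves the bound. ∎

### C.3 Proof of Proposition 2

(i) Integrate the affinity $\int\sqrt{p_L(\cdot\mid s)p_L(\cdot\mid s')}$ one coordinate at a time, starting with the last. The observation following the $t$th update reduces it by at most $Ca_t^2|s-s'|^2$. Hence
$$H\big(p_L(\cdot\mid s),p_L(\cdot\mid s')\big)\le CL^\gamma|s-s'|.$$
Part 2 follows from $F_L(s,x)=\sqrt{f(x\mid s)}\sqrt{p_{L-1}(\cdot\mid\tau(s,x))}$.

(ii) Part 3 holds because $\tau$ is Lipschitz. Choose $\rho\in(0,1)$ bounding $\|\partial_s\tau\|$. Fix $x_{2:L}$, and regard the state $s_t$ after $t$ updates as a function of $y=(s,x_1)$.

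For $t\ge1$, the chain rule writes $D^js_{t+1}$ as $\partial_s\tau\,D^js_t$ plus terms that each contain at least two lower-order derivatives of $s_t$. By induction on $j$, those terms are $O(\rho^{2t})$, and so $\|D^js_t\|\le C\rho^t$ for $1\le j\le\beta$.

Summing over $t$ shows that the derivatives of $\log p_L$ in $y$ of orders $1$ to $\beta$ are bounded, uniformly in $L$ and $x_{2:L}$. The Taylor remainder of $\sqrt{p_L}$ at $y_0$ is therefore at most $C|y-y_0|^\beta F_L(y_0)(x_{2:L})$. Since $\|F_L(y_0)\|\le\sqrt B$, part 2 holds with $\gamma=0$. ∎

### C.4 Proof of Proposition 3

Let $q=n+1$. Extend $b\in\{0,1\}^q$ periodically, and put $\vartheta_t=\sum_{j\ge1}b_{t+j}2^{-j}$ and $S_t=e^{2\pi i\vartheta_t}$. Draw the observations $X_{t+1}$ independently from $f(\cdot\mid S_t)$.

A uniform random shift modulo $q$ makes this process stationary. The averages of $e^{2\pi iX_{t+1-jq}}$ over $j\ge1$ converge to $S_t/4$. Thus $S_t$ is determined by the past, and (3) holds.

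Averaging these laws over $b$ is the same as taking $b$ uniform with no shift. Flipping $b_q$ changes $\vartheta_t$ by $2^{t-q}/(1-2^{-q})$ in absolute value for $0\le t\le n$. These changes have bounded sum, so the likelihood of $X_{1:n}$ changes by at most a constant factor. However, $\vartheta_n$ changes by an amount between $1/2$ and $2/3$. The two target laws are thus a fixed Hellinger distance apart, and (5) gives the claim. ∎
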